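# Balls That Fill the Descent Set in the Fermat Location Problem

Claude

*Autonomous unpublished manuscript*

*In the Fermat location problem one minimizes a weighted sum of Euclidean distances from m noncollinear vertices in p dimensions. The descent set of a nonoptimal point P consists of all points whose objective value is no greater than that of P. Ostresh proved that it contains a certain ball and a certain polytope, but both can be arbitrarily small parts of it. This paper proves: (1) Ostresh's ball belongs to an explicit family of descent balls, two for each value of a single parameter, whose union with P contains the entire descent set after dilation about P by the factor 6. Each ball costs O(mp) arithmetic operations and square roots, and the family is defined even when P is a vertex; (2) one segment and one of these balls determine the descent set up to an absolute factor; (3) for 0 < ε ≤ 1, there exist at most exp(c/ε) descent balls whose convex hull, dilated by 1 + ε about a suitable point, contains the descent set. Here c is an absolute constant. The order 1/ε in the exponent is best possible when the dimension is unrestricted.*

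The Fermat location problem asks for the point that minimizes a weighted sum of distances from given points, called vertices. The iteration of WEISZFELD[13] approaches it through a sequence of centers of gravity, and the analysis of that iteration rests on the fact that the objective decreases at each step. OSTRESH[9] showed that descent holds on a whole ball, centered at the Weiszfeld iterate and passing through the current point. By deleting subsets of the vertices he also obtained a polytope of descent points.

Later work has treated longer steps in the Weiszfeld direction (OSTRESH,[10] DREZNER[3]), iterates that fall on a vertex (VARDI AND ZHANG[12]), and nonasymptotic rates of convergence (BECK AND SABACH,[1] who also survey the subject). The level sets of the objective have been studied as geometric objects by ERDŐS AND VINCZE[4] and by NIE, PARRILO AND STURMFELS.[8]

Closest in spirit to the present paper is the nearly linear time algorithm of COHEN, LEE, MILLER, PACHOCKI AND SIDFORD.[2] They observed that the Hessian of a smoothed objective agrees, within a factor 2, with a multiple of the identity minus a matrix of rank one. Thus at most one direction is exceptionally flat. We use this idea below. Their estimates concern the central path of the smoothed problem and small neighborhoods of points.

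To our knowledge, no earlier descent theorem has a converse, that is, a guarantee that its region accounts for a fixed part of all possible descent. Theorem 2 supplies one, with a factor 6 that is independent of the vertices, the weights and the dimension. Theorem 4 determines, up to the constant in the exponent, how many balls are needed in the worst case to reach a factor $1+\varepsilon$. The final section shows that Ostresh's regions admit no such converse. It also shows that the nearest-vertex procedure proposed at the end of Ref. [9] can converge to a nonoptimal point.

## 1. FORMALIZATION

LET $A_1,\dots,A_m$ be noncollinear points of $E^p$ with positive weights $w_1,\dots,w_m$, and put

$$d_i(X)=\|X-A_i\|,\qquad f(X)=\sum_i w_i d_i(X).$$

The function $f$ is strictly convex and has a unique minimum point $M$. Fix a point $P\ne M$, which may be a vertex, and write

$$r_i=d_i(P),\qquad \Delta=f(P)-f(M),\qquad D=\{X: f(X)\le f(P)\}.$$

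We call $D$ the *descent set*. It is compact and convex and has interior points. Let $u_i=(A_i-P)/r_i$; if $r_i=0$, let $u_i$ be any unit vector. The closed unit ball is denoted by $U$, and sums of sets are Minkowski sums.

One elementary inequality will be used twice. For $r\ge0$, $T>0$ and $|c|\le1$,

$$(r^2-2rTc+T^2)^{1/2}\ \ge\ r-Tc+\frac{T^2(1-c^2)}{2(r+T)}. \tag{1}$$

Indeed, the left side $\rho$ satisfies $\rho^2-(r-Tc)^2=T^2(1-c^2)$, so that $\rho\ge|r-Tc|$, while $\rho+(r-Tc)\le2(r+T)$.

## 2. DESCENT BALLS

FOR a vector $\lambda=(\lambda_1,\dots,\lambda_m)$ of positive numbers, define

$$q_\lambda(X)=\frac12\sum_i w_i\Big(\lambda_i+\frac{d_i(X)^2}{\lambda_i}\Big),\qquad s_\lambda=\sum_i\frac{w_i}{\lambda_i},\qquad C_\lambda=\frac1{s_\lambda}\sum_i\frac{w_iA_i}{\lambda_i}.$$

This is the standard majorant of reweighted least squares (compare Ref. [1]). Direct expansion gives

$$\Gamma_\lambda(X)\equiv q_\lambda(X)-f(X)=\sum_i w_i\frac{(d_i(X)-\lambda_i)^2}{2\lambda_i}\ge0, \tag{2}$$

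$$q_\lambda(X)=q_\lambda(C_\lambda)+\tfrac12 s_\lambda\|X-C_\lambda\|^2. \tag{3}$$

Put $B(\lambda)=\{X:q_\lambda(X)\le f(P)\}$. The following is the argument of Weiszfeld and Ostresh with $\lambda$ left free.

THEOREM 1. *The set $B(\lambda)$ is the ball with center $C_\lambda$ and squared radius*

$$\|P-C_\lambda\|^2-2\Gamma_\lambda(P)/s_\lambda,$$

*and is empty if this number is negative. It lies in $D$. A point $X\in B(\lambda)$ has $f(X)<f(P)$ unless $d_i(X)=\lambda_i$ for every $i$.*

*Proof.* By (2) and (3),

$$q_\lambda(X)-f(P)=\Gamma_\lambda(P)+\tfrac12s_\lambda\big(\|X-C_\lambda\|^2-\|P-C_\lambda\|^2\big).$$

This identifies the ball. The remaining assertions follow from (2). ∎

If $P$ is not a vertex, the choice $\lambda_i=r_i$ gives Ostresh's ball [9, Theorem 3].

The points that generate his polytope [9, Lemma 2 and Theorem 4] arise in the same way. Partition the indices into a nonempty set $J$, on which $r_j>0$, and its complement $K$. Put

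$$G_J=-\sum_{j\in J}w_ju_j,\qquad s_J=\sum_{j\in J}w_j/r_j,\qquad w_K=\sum_{k\in K}w_k .$$

The polytope is the convex hull of $P$ and the points

$$P'_J=P-t\,G_J/\|G_J\|,\qquad t=2(\|G_J\|-w_K)/s_J, \tag{4}$$

for which $t>0$. Take $\lambda_j=r_j$ on $J$ and $\lambda_k=r_k+t$ on $K$. Since $d_k(P'_J)\le\lambda_k$,

$$q_\lambda(P_J')-f(P)\le -t\|G_J\|+\tfrac12s_Jt^2+w_Kt=0 .$$

Hence $P'_J\in B(\lambda)$.

The task is therefore to find a small supply of vectors $\lambda$ whose balls fill out $D$.

## 3. THE DESCENT THEOREM WITH A CONVERSE

FIX a length $t>0$, and call $J(t)=\{j:r_j>5t\}$ the set of *far* indices. We summarize the far vertices by a single vector $g=g(t)$.

Begin with $\alpha=\beta=0$ and any unit vector $v$. For each $j\in J(t)$ in turn, form the matrix

$$\alpha vv^{\mathsf T}+(w_j/r_j)\,u_ju_j^{\mathsf T}.$$

It has rank at most two. Let $\sigma_1\ge\sigma_2\ge0$ be its two largest eigenvalues. Replace $v$ by a unit eigenvector for $\sigma_1$, replace $\alpha$ by $\sigma_1-\sigma_2$, and add $\sigma_2$ to $\beta$. This recursion is the rank-one case of the Frequent Directions method of Liberty; see GHASHAMI, LIBERTY, PHILLIPS AND WOODRUFF.[5] At the end set

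$$g=\frac{\alpha}{\alpha+\beta}\,v,$$

or $g=0$ if $J(t)$ is empty. Note that $\|g\|\le1$.

Now define two positive vectors $\lambda^+(t)$ and $\lambda^-(t)$ by

$$\lambda_i^\pm(t)=\begin{cases} r_i\mp t\,u_i\cdot g, & r_i>5t,\\ r_i+t, & r_i\le 5t,\end{cases} \tag{5}$$

and write $B^\pm(t)=B(\lambda^\pm(t))$. Each step of the recursion is an eigenvalue problem in a plane. Both balls are therefore obtained in $O(mp)$ arithmetic operations and square roots, which is the order of one Weiszfeld step.

If $P$ is not a vertex we also allow $t=0$, and then both balls are Ostresh's. Let $\Omega$ be the union of $\{P\}$ and all the balls $B^\pm(t)$.

THEOREM 2. *Let $X\ne P$ be any point, and put $t=\|X-P\|/6$ and $X'=P+(X-P)/6$. Let $\lambda=\lambda^\pm(t)$, with either sign for which $\pm(X-P)\cdot g(t)\ge0$. Then*

$$q_\lambda(X')-f(P)\le\tfrac16\,[f(X)-f(P)]. \tag{6}$$

*Consequently*

$$\Omega\subseteq D\subseteq P+6(\Omega-P).$$

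*Proof.* Replacing $v$ by $-v$ interchanges the two signs, so we may take the upper one. Write $X'=P+te$, where $\|e\|=1$ and $e\cdot g\ge0$, and put $c_i=u_i\cdot e$. The two sides of (6) are $\sum_i w_ia_i$ and $\sum_i w_ib_i$, where

$$a_i=\frac{(\lambda_i-r_i)^2+t^2-2r_itc_i}{2\lambda_i},\qquad b_i=\frac{(r_i^2-12r_itc_i+36t^2)^{1/2}-r_i}{6}.$$

Suppose first that $r_i\le5t$. Then $a_i=t(t-r_ic_i)/(r_i+t)$ is affine in $c_i$, while $b_i$ is concave in $c_i$. At $c_i=-1$ both equal $t$. At $c_i=1$, since $r_i+t\le6t$,

$$a_i=t-\frac{2r_it}{r_i+t}\le t-\frac{r_i}3=b_i .$$

Hence $a_i\le b_i$ for every $c_i\in[-1,1]$.

Now let $j\in J(t)$, and put $g_j=u_j\cdot g$. Here $\lambda_j=r_j-tg_j\ge4r_j/5$, and

$$a_j=-tc_j+t^2\,\frac{(1-c_j^2)+(c_j-g_j)^2}{2\lambda_j}\le -tc_j+\frac{5t^2}{8r_j}\big[(1-c_j^2)+(c_j-g_j)^2\big].$$

By Lemma 1 (below), with all sums taken over $J(t)$,

$$\sum w_ja_j\le-t\sum w_jc_j+\frac54\,t^2\sum\frac{w_j}{r_j}(1-c_j^2).$$

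On the other hand, $r_j+6t\le11r_j/5$, so (1) with $T=6t$ gives

$$\sum w_jb_j\ge-t\sum w_jc_j+\frac{15}{11}\,t^2\sum\frac{w_j}{r_j}(1-c_j^2).$$

Since $5/4<15/11$, this proves (6).

If $X\in D$, then (6) places $X'$ in $B(\lambda)$, so $D\subseteq P+6(\Omega-P)$. The inclusion $\Omega\subseteq D$ follows from Theorem 1. ∎

LEMMA 1. *If $\|e\|=1$ and $e\cdot g\ge0$, then*

$$\sum_{j\in J(t)}\frac{w_j}{r_j}\,[u_j\cdot(e-g)]^2\le\sum_{j\in J(t)}\frac{w_j}{r_j}\,[1-(u_j\cdot e)^2].$$

*Proof.* We may assume that $J(t)$ is not empty. Let $N=\sum_{j\in J(t)}(w_j/r_j)u_ju_j^{\mathsf T}$.

The matrix formed at any step of the recursion has trace $\sigma_1+\sigma_2$. In the order of quadratic forms it is at most $(\sigma_1-\sigma_2)vv^{\mathsf T}+\sigma_2I$, where $v$ is the updated vector. By induction, the final values satisfy

$$N\preceq\alpha vv^{\mathsf T}+\beta I,\qquad \operatorname{tr}N=\alpha+2\beta .$$

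In particular $\alpha+\beta>0$. Put $\gamma=\alpha/(\alpha+\beta)$ and $x=e\cdot v$. The left side of the asserted inequality is

$$(e-g)^{\mathsf T}N(e-g)\le\alpha(x-\gamma)^2+\beta(1-2\gamma x+\gamma^2).$$

The right side is $\operatorname{tr}N-e^{\mathsf T}Ne\ge\alpha(1-x^2)+\beta$. It therefore exceeds the left side by at least

$$\alpha(1-2x^2)+(\alpha+\beta)(2\gamma x-\gamma^2)=\alpha\,[1-\gamma+2x(1-x)].$$

This is zero if $\alpha=0$. If $\alpha>0$, then $0\le x\le1$ and it is nonnegative. ∎

Geometrically, a ray from $P$ that stays in $D$ for a distance $T$ stays in $\Omega$ for at least $T/6$. By (6), the quadratic majorants also certify one sixth of any decrease that is attainable along the ray.

At the price of a larger constant, the family can be reduced to one ball and one segment. Let $L=\max_{X\in D}\|X-P\|$.

THEOREM 3. *Let $X_1=P+\ell e\in D$, where $\|e\|=1$ and $\ell\ge L/\kappa$ for some $\kappa\ge1$. Let the larger of the balls $B^\pm(\ell/12)$ have center $C$ and radius $R$. Then every point of $D$ lies within $192\kappa R$ of the line $PX_1$. Moreover, if*

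$$Z=\tfrac14(P+X_1)+\tfrac12C,\qquad Q=[-\ell/4,\ell/4]\,e+\tfrac12R\,U,$$

*then*

$$Z+Q\subseteq D\subseteq Z+768\kappa\,Q. \tag{7}$$

*Proof.* Let $X_2\in D$ be farthest from the line, at distance $d>0$, and put

$$X_3=\frac{(2\kappa+1)X_1+X_2}{2\kappa+2}\in D.$$

Since $\|X_2-P\|\le\kappa\ell$, we have

$$(X_3-P)\cdot e\ge\frac\ell2,\qquad \|X_3-P\|\le\frac{(3\kappa+1)\ell}{2\kappa+2}.$$

The distance of $X_3$ from the line is $d/(2\kappa+2)$. Hence the angle $\phi$ between $X_1-P$ and $X_3-P$ is acute, and $\sin\phi\ge d/(4\kappa\ell)$.

Every point of the segment $X_1X_3$ is at least $\ell/2$ from $P$. By convexity, $D$ contains a circular arc with center $P$, radius $\ell/2$ and angle $\phi$. On this arc the function $(X-P)\cdot g(\ell/12)$ changes sign at most once, so on one half of the arc a single sign is admissible in Theorem 2.

One of the balls $B^\pm(\ell/12)$ therefore contains an arc of radius $\ell/12$ and angle $\phi/2$. Its chord gives

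$$2R\ge\frac\ell6\sin\frac\phi4\ge\frac{\ell}{24}\sin\phi\ge\frac d{96\kappa},$$

which is the first assertion.

The set $Z+Q$ is half the sum of the segment $PX_1$ and the ball $C+RU$, so it lies in $D$. In particular $Z\in D$. For $X\in D$, the component of $X-Z$ along $e$ then has length at most $2\kappa\ell$, and the orthogonal component has length at most $384\kappa R$. This proves (7). ∎

A suitable $X_1$ can be found from the family itself. Say that $t>0$ *passes* if one of $B^\pm(t)$ contains a point at distance $t$ from $P$. By Theorem 2, every $t\le L/6$ passes and no $t>L$ does. Repeated doubling or halving thus finds a $t$ that passes while $2t$ does not. The corresponding point serves as $X_1$, with $\kappa=12$.

## 4. THE NUMBER OF BALLS REQUIRED

SAY that a finite family of balls contained in $D$ is *$\varepsilon$-filling* if its convex hull $H$ satisfies

$$D\subseteq Z+(1+\varepsilon)(H-Z)$$

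for some point $Z$.

THEOREM 4. *There is an absolute constant $c$ for which the following hold.*

(a) *For $0<\varepsilon\le1$, every descent set has an $\varepsilon$-filling family of at most $\exp(c/\varepsilon)$ balls of the form $B(\lambda)$.*

(b) *For $0<\varepsilon\le1/16$, there is a descent set in dimension $\lfloor1/(16\varepsilon)\rfloor+2$ for which every $\varepsilon$-filling family, of any balls whatever, has at least $\frac12\exp(1/(64\varepsilon))$ members.*

To prove (a) we cut $D$ by a few hyperplanes and subdivide each section until a single $\lambda$ serves for each piece. Size will be measured by

$$\psi(X,Y)=\sum_iw_i\Big(\sqrt{d_i(X)}-\sqrt{d_i(Y)}\Big)^2 .$$

For $h>0$, call $V\subseteq D$ an *$h$-cell with center $Y$* if $Y\in V$ and $\psi(X,Y)\le h$ for all $X\in V$.

LEMMA 2. *Let $V$ be an $h$-cell with center $Y$, and suppose that $z=\sup_{X\in V}\|X-Y\|>0$. Put $\lambda_i=\max\{d_i(Y),z/4\}$. Then $\Gamma_\lambda\le22h$ on $V$, and*

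$$s_\lambda z^2\le8(\Delta+22h).$$

*Proof.* Let $K=\{i:d_i(Y)<z/4\}$. Choose points $X\in V$ with $\|X-Y\|\to z$. For $i\in K$ they satisfy $\liminf d_i(X)\ge3z/4$, so

$$h\ge w_Kz(\sqrt3-1)^2/4\ge w_Kz/8.$$

For any $X\in V$ we have $d_i(X)\le d_i(Y)+z\le5\lambda_i$. If $i\in K$, then $|d_i(X)-\lambda_i|\le z$, and the $i$th term of (2) is at most $2w_iz$. These terms total at most $16h$.

If $i\notin K$, the $i$th term of (2) is the $i$th term of $\psi(X,Y)$ multiplied by

$$\frac{(\sqrt{d_i(X)}+\sqrt{\lambda_i})^2}{2\lambda_i}\le\frac{(\sqrt5+1)^2}2<6 .$$

Thus $\Gamma_\lambda(X)\le22h$.

Finally, $q_\lambda(X)\le f(P)+22h$ on $V$, and $q_\lambda(C_\lambda)\ge f(M)$. By (3), $V$ lies in a ball of squared radius $2(\Delta+22h)/s_\lambda$. The diameter of that ball is at least $z$. ∎

The next lemma is a case of the dual Sudakov inequality of PAJOR AND TOMCZAK-JAEGERMANN.[11] We include the known Gaussian proof (see Ref. [7], Section 3.3).

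LEMMA 3. *Let $S\neq0$ be a positive semidefinite matrix, and put $|\xi|_S=(\xi^{\mathsf T}S\xi)^{1/2}$. Let $b>0$. If $\xi_1,\dots,\xi_n$ have Euclidean norm at most $a$, and $|\xi_j-\xi_k|_S>b$ for $j\ne k$, then*

$$n\le2\exp(4a^2\operatorname{tr}S/b^2).$$

*Proof.* Let $\mu$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\sigma^2=b^2/(8\operatorname{tr}S)$. By Markov's inequality, the set $F=\{\xi:|\xi|_S\le b/2\}$ has $\mu(F)\ge1/2$. Since $F=-F$,

$$\mu(\xi_j+F)=e^{-\|\xi_j\|^2/(2\sigma^2)}\int_F\cosh(\xi\cdot\xi_j/\sigma^2)\,d\mu(\xi)\ge\tfrac12e^{-a^2/(2\sigma^2)}.$$

The sets $\xi_j+F$ are disjoint, and the bound follows. ∎

LEMMA 4. *There is an absolute constant $c_1$ such that every $h$-cell is a union of at most $\exp[c_1(1+\Delta/h)]$ sets, each of which is an $(h/2)$-cell.*

*Proof.* A single point needs no subdivision. Otherwise take $V,Y,z,\lambda$ as in Lemma 2, and let $\theta=1/400$. Define vectors in $E^{p+1}$, and a matrix, by

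$$\xi(X)=\Big(X-Y,\ \frac{\|X-Y\|^2}z\Big),\qquad y_i=\big(2(Y-A_i),\ z\big),\qquad S=\sum_i\frac{w_i}{\lambda_i^3}\,y_iy_i^{\mathsf T}.$$

Then $d_i(X)^2=d_i(Y)^2+y_i\cdot\xi(X)$, and $\|\xi(X)\|^2\le2z^2$ on $V$. Also $\|y_i\|^2\le20\lambda_i^2$, so $\operatorname{tr}S\le20s_\lambda$.

We claim that for $X,X'\in V$,

$$\psi(X,X')\le h/4+\theta^{-3}\,|\xi(X)-\xi(X')|_S^2. \tag{8}$$

Consider first the indices for which both $d_i(X)$ and $d_i(X')$ are at most $\theta\lambda_i$. Each contributes at least $w_i\lambda_i/4$ to $\Gamma_\lambda(X)$, and at most $\theta w_i\lambda_i$ to $\psi(X,X')$. By Lemma 2, their total contribution to $\psi(X,X')$ is at most $88\theta h\le h/4$.

For any other index, write $d=d_i(X)$ and $d'=d_i(X')$. Then

$$(\sqrt d-\sqrt{d'})^2=\frac{(d^2-d'^2)^2}{(d+d')^2(\sqrt d+\sqrt{d'})^2}\le\frac{[y_i\cdot(\xi(X)-\xi(X'))]^2}{\theta^3\lambda_i^3}.$$

Summation gives (8).

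Put $b^2=\theta^3h/4$. Choose a maximal subset of $V$ whose images under $\xi$ are pairwise more than $b$ apart in the seminorm $|\cdot|_S$. By Lemmas 3 and 2, its size is at most

$$2\exp\big(640\,\theta^{-3}s_\lambda z^2/h\big)\le2\exp\big[5120\,\theta^{-3}(22+\Delta/h)\big].$$

Assign each $X\in V$ to a chosen point $X'$ with $|\xi(X)-\xi(X')|_S\le b$. Each chosen point is then assigned to itself, and by (8) each class is an $(h/2)$-cell. ∎

LEMMA 5. *Suppose that $Y+\rho U\subseteq D$, where $\rho>0$. If $\tau\ge1$ and $\|X-Y\|\le\tau\rho$, then $\psi(X,Y)\le8\tau^2\Delta$.*

*Proof.* Take orthonormal vectors $e',e''$; they exist because $p\ge2$. Apply (1) to the distances from $A_i$ to the four points $Y\pm\rho e'$ and $Y\pm\rho e''$. The linear terms cancel, and the two squared cosines have sum at most 1. The four distances therefore total at least $4d_i(Y)+\rho^2/(d_i(Y)+\rho)$. Since the four points lie in $D$,

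$$\sum_i\frac{w_i\rho^2}{d_i(Y)+\rho}\le4f(P)-4f(Y)\le4\Delta .$$

Also $|d_i(X)-d_i(Y)|\le\tau\rho$. Reading $1/0$ as $\infty$, we obtain

$$\Big(\sqrt{d_i(X)}-\sqrt{d_i(Y)}\Big)^2\le\min\Big\{\tau\rho,\ \frac{\tau^2\rho^2}{d_i(Y)}\Big\}\le\frac{2\tau^2\rho^2}{d_i(Y)+\rho}.$$

Multiply by $w_i$ and sum. ∎

*Proof of Theorem 4(a).* Apply Theorem 3 with $\ell=L$ and $\kappa=1$, and move the origin to $Z$. Then $Q\subseteq D\subseteq768Q$ and $Q=-Q$. Hence $-M/768\in D$, and convexity gives $f(0)\le f(P)-\Delta/769$.

Let $\delta=\varepsilon/(2+2\varepsilon)$, so that $1-2\delta=1/(1+\varepsilon)$. By convexity again, every $Y\in(1-\delta)D$ satisfies

$$f(Y)\le f(P)-\delta\Delta/769,\qquad Y+\tfrac12\delta R\,U\subseteq D. \tag{9}$$

For integers $j$, consider the sections

$$V_j=\{Y\in(1-\delta)D:\ Y\cdot e=j\delta L/4\}.$$

At most $8/\delta+1$ of them are nonempty, since $D$ has diameter at most $2L$. If $X\in(1-2\delta)D$, then $X+\delta Q\subseteq(1-\delta)D$. The segments from $X$ to $X\pm(\delta L/4)e$ therefore each meet a section. It follows that

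$$(1-2\delta)D\subseteq\operatorname{conv}\bigcup_jV_j. \tag{10}$$

By Theorem 3, each section has diameter at most $384R$. By (9) and Lemma 5, each nonempty section is an $h_0$-cell, where $h_0=8(768/\delta)^2\Delta$.

Put $h_*=\delta\Delta/(22\cdot769)$, and let $\nu$ be the least integer with $2^{-\nu}h_0\le h_*$. Then $\nu=O(\log(1/\delta))$. Apply Lemma 4 successively with $h=h_0,\ h_0/2,\dots,\ 2^{1-\nu}h_0$. All these values exceed $h_*$, so the numbers $\Delta/h$ have sum at most $2\Delta/h_*$. Each section is thus a union of at most

$$\exp[c_1(\nu+2\Delta/h_*)]=\exp[O(1/\varepsilon)]$$

$h_*$-cells, where the implied constant is absolute.

For each of these cells there is a $\lambda$ with $\Gamma_\lambda\le22h_*$ on the cell. For a cell with more than one point this is Lemma 2. For a single point $Y$, take $\lambda_i$ slightly greater than $d_i(Y)$. By (9), $q_\lambda=f+\Gamma_\lambda\le f(P)$ on the cell, so the cell lies in $B(\lambda)$.

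By (10), these balls form an $\varepsilon$-filling family. Their number is at most $(8/\delta+1)\exp[O(1/\varepsilon)]\le\exp(c/\varepsilon)$. ∎

*Proof of Theorem 4(b).* Let $k=\lfloor1/(16\varepsilon)\rfloor+1\ge2$, and write points of $E^{k+1}$ as $(x,y)$ with $x\in E^k$. Place unit weights at the $2k$ points $(\pm Te_j,0)$, where $e_1,\dots,e_k$ is the standard basis of $E^k$, and let $P=(0,1)$. By Taylor expansion, as $T\to\infty$,

$$T\,[f(x,y)-2kT]\to(k-1)\|x\|^2+ky^2$$

uniformly on bounded sets. Put $b=1/(k-1)\le1$ and

$$\mathcal E=\{(x,y):\|x\|^2/(1+b)+y^2\le1\}.$$

Choose $0<\eta<1$ with $(1+\varepsilon)(1+\eta)/(1-\eta)\le1+2\varepsilon$. For large $T$ we have $f<f(P)$ on $(1-\eta)\mathcal E$, and $f>f(P)$ on the boundary of $(1+\eta)\mathcal E$. Fix such a $T$. Since $D$ is convex,

$$(1-\eta)\mathcal E\subseteq D\subseteq(1+\eta)\mathcal E.$$

Take an $\varepsilon$-filling family of $n$ balls, and shrink it about the origin by the factor $1+\eta$. The new balls lie in $\mathcal E$. For every unit vector $u\in E^k$, their convex hull has width at least $2\sqrt{1+b}/(1+2\varepsilon)$ in the direction $(u,0)$. Hence one of them, with center $(x_0,y_0)$ and radius $\rho$, satisfies

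$$|x_0\cdot u|+\rho\ge\frac{\sqrt{1+b}}{1+2\varepsilon}. \tag{11}$$

Associate with each ball a unit vector $v$ such that $x_0=\|x_0\|v$, and put $\omega=|v\cdot u|$. Consider the unit direction $(\omega v,\pm\sqrt{1-\omega^2})$, with the sign of $y_0$. The support function of $\mathcal E$ in this direction equals $\sqrt{1+b\omega^2}$. Since the ball lies in $\mathcal E$,

$$|x_0\cdot u|+\rho\le\sqrt{1+b\omega^2}.$$

Together with (11), this gives

$$1+b\omega^2\ge(1+b)(1-4\varepsilon)\ge1+b-8\varepsilon .$$

Hence $\omega^2\ge1-8\varepsilon(k-1)\ge1/2$.

Thus every unit vector $u$ has $|v\cdot u|\ge1/\sqrt2$ for one of $n$ fixed unit vectors $v$. Let $u$ have independent coordinates $\pm1/\sqrt k$, with equal probabilities. The inequality of HOEFFDING[6] gives $\Pr(|v\cdot u|\ge a)\le2e^{-ka^2/2}$ for each unit vector $v$ and each $a>0$. Therefore $1\le2ne^{-k/4}$. Since $k>1/(16\varepsilon)$, the assertion follows. ∎

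## 5. EXAMPLES

WE CLOSE with two planar examples, both with unit weights.

The first compares Theorem 2 with the regions of Ref. [9]. Take the four vertices $(\pm1,\pm\delta)$, where $0<\delta\le1$, and let $P=(1/2,0)$. By symmetry $M=(0,0)$ and $-P\in D$. The gradient $G$ of $f$ at $P$ satisfies

$$\|G\|=\frac{2}{\sqrt{1+4\delta^2/9}}-\frac2{\sqrt{1+4\delta^2}}\le4\delta^2 .$$

For every nonempty $J$ we have $\|G_J\|-w_K\le\|G\|$ and $s_J\ge1/2$. By (4), Ostresh's polytope lies within $16\delta^2$ of $P$. So does his ball, whose diameter is the length $t$ in (4) with $K$ empty.

As $\delta\to0$, no fixed dilation of these regions about $P$ contains $D$. By convexity, no point in them lowers $f$ by more than $64\delta^4$, although $\Delta=\frac23\delta^2+O(\delta^4)$. In contrast, Theorem 2 shows for every $\delta$ that $\Omega$ contains the segment from $P$ to $(1/3,0)$. It also shows that the center of one of the balls $B^\pm(1/12)$ lowers $f$ by at least $\Delta/6$.

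The second example concerns the procedure suggested at the end of Ref. [9]. That procedure deletes the nearest vertex $A_k$, so that $K=\{k\}$, and moves to $(P+P_J')/2$ whenever $\|G_J\|>w_k$. Whether it improves the rate of convergence was left open.

Take $A_1=(0,1)$, $A_2=(0,-1)$ and $A_3=(1/4,0)$. At $A_3$ the gradient of $d_1+d_2$ has length $2/\sqrt{17}<1$, so $M=A_3$. At a point $(x,0)$ with $x>1/\sqrt3$, the nearest vertex is $A_3$, and

$$\|G_J\|=\frac{2x}{\sqrt{1+x^2}}>1,\qquad s_J=\frac2{\sqrt{1+x^2}}.$$

The next iterate is $(x',0)$ with $x'=\frac12\sqrt{1+x^2}$, so that

$$x'^2-\tfrac13=\tfrac14\big(x^2-\tfrac13\big).$$

From the starting point $(1,0)$, the deletion is therefore made at every step, and the iterates converge to $(1/\sqrt3,0)\ne M$. The procedure can thus fail to solve the problem, even though each of its steps is a descent step.

We do not know the least constant that can replace 6 in a theorem like Theorem 2, and the constants in Theorems 3 and 4 have not been optimized. Theorem 4(a) is an existence statement, and no bound is claimed for the cost of constructing its balls.
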